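# Query Complexity of Team Optimal Control with Mean-Field Sharing

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Arabneydi and Mahajan showed that a team of $n$ homogeneous subsystems with $k$ local states, identical control laws and a shared mean-field is solved by a dynamic program on the $\Theta(n^{k-1})$ values of the mean-field. We ask at how many of these values an algorithm must inspect the model, in the worst case, to find the optimal cost within a small constant. Fix $k$, let per-step costs lie in $[0,1]$, let $T$ be the horizon, and let all local transition probabilities be at least $\delta\in[0,1/(8k)]$. For randomized control laws the answer is

$$\left(\frac{n}{\max\{n^{2^{1-T}},\ \sqrt{1+n\delta}\}}\right)^{k-1},$$

up to factors polynomial in $T$ and $\log n$. The upper bound needs no continuity in the mean-field. For pure control laws the answer is the same when $T\ge 2\log_2 n$, even for Lipschitz models with a bounded number of actions. Thus the exponent $k-1$ cannot be lowered in general, but a constant noise level $\delta$ halves it. This saving is lost under partial observation: with pure laws, one observed bit per step and a logarithmic horizon, $\Omega((n/\log n)^{k-1})$ inspections are needed even for constant $\delta$.

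## I. Introduction

### A. Motivation

Large teams are tractable only when their structure can be exploited. Arabneydi and Mahajan [1] combined symmetry with the common information approach [2] to show that, under identical control laws, the empirical distribution of the local states is an information state. Their dynamic program allows arbitrary dependence on this mean-field and has order $n^{k-1}$ states. This is polynomial in $n$, but large already for small $k$. We determine how far the exponent can be reduced.

Later work obtains smaller programs under further assumptions. Infinite-population approximations use continuity in the mean-field [3], [4]. The error bounds for the finite approximations in [5] use Lipschitz data and sufficient discounting. The subsampling method of [6] treats subsystems that interact through a global agent and have additive rewards.

On the other side, lower bounds are known for general Markov decision processes [7], [8], and deciding whether populations of every size can be synchronized is EXPTIME-hard [9]. These results do not determine the exponent of $n$ for the model of [1], and we know of no earlier matching bounds for it.

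The rest of this section states the problem and the contributions. Section II gives the upper and lower bounds, Section III treats partial observation, and Section IV gives an example. The longer proofs are in the appendices.

### B. Notation

The local state space is $\mathcal X=\{1,\dots,k\}$, with $k\ge2$ fixed, and $d=k-1$. We assume $n\ge3$. The letters $c,C,n_0$ denote positive constants that depend only on $k$ and may change between occurrences. For an accuracy $\epsilon\in(0,1)$, the notation $\tilde O(\cdot)$ hides a factor of at most $C(T\log n/\epsilon)^C$.

The unit vectors of $\mathbb R^k$ are $\mathbf e_x$. For a vector $v$ whose coordinates sum to zero, $\|v\|=\max_{x\le d}|v_x|$. We write $[a]_0^1=\min\{1,\max\{0,a\}\}$.

### C. Problem Formulation

*1) System dynamics:* We represent the mean-field by the count vector $M_t=\sum_{i=1}^n\mathbf e_{X^i_t}$. It lies in the set $\mathcal M$ of nonnegative integer vectors with sum $n$, and $|\mathcal M|=\binom{n+d}{d}$.

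The initial states are independent with law $P_X$. Actions lie in a finite set $\mathcal U$. Given the past, the subsystems move independently, and subsystem $i$ moves to $y$ with probability $p_t(y\mid X^i_t,U^i_t,M_t)$.

The model has *noise level* $\delta$ if all these probabilities are at least $\delta$. Throughout, $0\le\delta\le1/(8k)$. The choice $\delta=0$ imposes no restriction.

*2) Information structure:* Controller $i$ knows $(M_{1:t},X^i_t)$, and all controllers use the same control law. Equivalently, a *prescription* $\gamma_t$ is chosen from $M_{1:t}$, and each controller independently draws its action from $\gamma_t(\cdot\mid X^i_t)$. The laws are *pure* if these distributions must be point masses, and *randomized* otherwise.

*3) Cost structure:* The cost at time $t$ is an arbitrary function $\ell_t(\mathbf X_t,\mathbf U_t)\in[0,1]$ of the joint state and action. Let $J^*$ be the least expected total cost over times $1,\dots,T$ in the chosen class of laws.

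*4) Computational problem:* An algorithm knows $n,k,T,\delta,\mathcal U$ and $P_X$. A *query* at $(t,m)$ returns all the data attached to that mean-field: the probabilities $p_t(\cdot\mid\cdot,\cdot,m)$, and the costs $\ell_t(\mathbf x,\cdot)$ for every $\mathbf x$ with count vector $m$.

**Problem 1.** Output a number that is within $\epsilon$ of $J^*$ with probability at least $3/4$, for every model of noise level $\delta$. Minimize the worst-case expected number of queries.

The algorithm may be randomized and adaptive. Corollary 1 treats the related task of choosing near-optimal actions.

### D. Salient Features of the Model

For a $k\times k$ stochastic matrix $R$, let $K(\cdot\mid m,R)$ be the law of the next count vector when the current one is $m$ and the subsystems move independently according to $R$. A prescription $\gamma$ induces the matrix

$$R_t(m,\gamma)_{xy}=\sum_u\gamma(u\mid x)\,p_t(y\mid x,u,m).$$

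Let $\hat\ell_t(m,\gamma)$ be the expected cost under $\gamma$ when the joint state is uniform among those with count vector $m$. We use the following result [1, Theorem 1 and Section V-A]. For either class of laws, $J^*=\mathbb E[V_1(M_1)]$, where $V_{T+1}=0$, $V_t(m)=\min_\gamma Q_t(m,\gamma)$, and

$$Q_t(m,\gamma)=\hat\ell_t(m,\gamma)+\sum_{m'\in\mathcal M}K(m'\mid m,R_t(m,\gamma))\,V_{t+1}(m').\tag{1}$$

This program makes all $T|\mathcal M|$ queries. However, (1) is not an arbitrary Markov decision process. Identical controllers cannot move an exact number of subsystems out of a state, and an attempt to move $j$ of them typically errs by about $\sqrt j$. Repeated correction therefore leaves errors $n,n^{1/2},n^{1/4},\dots$, until the noise dominates. This suggests the quantities

$$w_t=\max\{n^{2^{1-t}},\sqrt{1+n\delta}\},\qquad \Lambda=(n/w_T)^{d}.$$

The difficulty is that costs and dynamics may vary arbitrarily inside a window of width $w_t$, and that transitions may be deterministic. Hence one cannot simply round the mean-field.

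### E. Contributions

1. For pure or randomized laws, $\tilde O(\Lambda)$ queries suffice (Theorem 1).
2. At accuracy $1/8$, $\Omega(\Lambda)$ queries are necessary (Theorem 2). For randomized laws this holds at every horizon, with uncoupled dynamics. For pure laws it holds when $T\ge2\log_2n$, with Lipschitz data.
3. For pure laws, a bounded action set and $T\ge2\log_2 n$, the exponent is also attained in unit-cost running time (Theorem 3).
4. Under partial observation, with pure laws and a logarithmic horizon, noise does not reduce the exponent $k-1$ (Theorem 4).

Several tools are borrowed. Dynamic programming on a random grid is due to Rust [10], and planning afresh from each visited state follows [11]. The total mass of our envelope $\bar K$ is a Shtarkov sum [12]. Hiding a local perturbation is the method of [7]. Repeated square-root improvement is known for particular load-balancing protocols [13], [14]. The use of codes with large dual distance to defeat queries comes from property testing [15].

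The main new ingredients are Lemma 1, which controls all prescriptions and couplings at once, and the construction in Section III.

## II. Main Results

The argument has three steps. Step 1 bounds the envelope of all one-step laws of the mean-field. Step 2 samples the states of (1) according to this envelope. Step 3 constructs models on which no algorithm does substantially better.

### A. Step 1: An Envelope Inequality

Let $\mathcal R$ be the set of stochastic matrices with all entries at least $\delta$, and define

$$\bar K(m'\mid m)=\max_{R\in\mathcal R}K(m'\mid m,R).$$

**Lemma 1.** For every $m\in\mathcal M$,

$$\sum_{m'}\bar K(m'\mid m)^2\le C(\log n)^d,\qquad \max_{m'}\bar K(m'\mid m)\le C(1+n\delta)^{-d/2}.$$

*Proof outline:* We dominate the flows between states by independent Poisson variables, and use a maximum-weight spanning tree of the mean flows as a coordinate system. Each coordinate contributes the inverse square root of its displacement. The full proof is in Appendix A. ∎

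### B. Step 2: A Dynamic Program on Sampled Mean-Fields

Fix $0<\eta\le1/T$ and put $A=\lceil C\eta^{-2}\log(n/\eta)\rceil$, with $C$ sufficiently large. Start from any $G_1\subseteq\mathcal M$ with $|G_1|\le A$. Given $G_t$, include each $m'$ in $G_{t+1}$ independently with probability

$$q_{t+1}(m')=\min\Big\{1,\ A\Big(\frac1{|\mathcal M|}+\max_{m\in G_t}\bar K(m'\mid m)\Big)\Big\},$$

where an empty maximum is zero. These sets do not depend on $p_t$ or $\ell_t$.

Set $\hat V_{T+1}=0$. For $m\in G_t$, let $\hat V_t(m)=\min_\gamma\hat Q_t(m,\gamma)$, where

$$\hat Q_t(m,\gamma)=\hat\ell_t(m,\gamma)+\sum_{m'\in G_{t+1}}\frac{K(m'\mid m,R_t(m,\gamma))}{q_{t+1}(m')}\,\hat V_{t+1}(m').\tag{2}$$

This recursion queries only the pairs $(t,m)$ with $m\in G_t$.

**Lemma 2.** (i) $\mathbb E|G_t|\le CA^2(\log n)^d\,(n/w_t)^d$ for all $t\le T$.

(ii) With probability at least $1-\eta$, we have $|\hat Q_t(m,\gamma)-Q_t(m,\gamma)|\le3T^2\eta$ for all $t\le T$, all $m\in G_t$ and all $\gamma$.

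*Proof outline:* By Lemma 1 and the Cauchy–Schwarz inequality, $|G_{t+1}|$ is at most about the geometric mean of $|G_t|$ and $|\mathcal M|$. Accuracy follows from Bernstein's inequality and a net of $\mathcal R$. The full proof is in Appendix B. ∎

**Theorem 1.** For pure or randomized laws, Problem 1 can be solved with at most

$$C\,T^9\epsilon^{-4}\log^{d+2}(nT/\epsilon)\cdot\Lambda$$

expected queries. The queries are non-adaptive.

*Proof:* Take $\eta=\epsilon/(8T^2)$. Draw $A$ independent copies of $M_1$, let $G_1$ be the set of values drawn, and output the average of $\hat V_1$ over the draws.

By Hoeffding's inequality, the average of $V_1$ is within $T\eta$ of $J^*$ with probability at least $1-\eta$. By Lemma 2(ii), the output is therefore within $4T^2\eta\le\epsilon$ of $J^*$ with probability at least $1-2\eta\ge3/4$. Since $w_t\ge w_T$, summing Lemma 2(i) over $t$ gives the query bound. ∎

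### C. Step 3: Matching Lower Bounds

**Lemma 3.** Suppose a base model has $J^*\ge7/8$ and $L$ other models have $J^*\le1/4$. Suppose the sets of queries on which these models differ from the base model are disjoint. Then any algorithm that solves Problem 1 on this family with $\epsilon=1/8$ makes at least $L/2$ expected queries on the base model.

*Proof:* The output exceeds $1/2$ with probability at least $3/4$ on the base model, and at most $1/4$ on each other model. Two runs with the same random seed agree until a query distinguishes the models. Hence the run on the base model queries each of the $L$ sets with probability at least $1/2$. ∎

We take targets from the set

$$\mathcal C=\Big\{\theta\in\mathbb R^k:\ \sum_x\theta_x=n,\ \ |\theta_x-n/k|\le \frac n{8k^2}\text{ for }x\le d\Big\}.$$

All coordinates of a target are at least $7n/(8k)$. For every $r>0$, the set $\mathcal C$ contains at least $c(n/r)^d$ points whose pairwise $\|\cdot\|$-distances exceed $r$.

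The *forcing dynamics* have $\mathcal U=\mathcal X$ and

$$p_t(y\mid x,u,m)=\delta+(1-k\delta)\,\mathbb 1(y=u).\tag{3}$$

**Lemma 4.** Under (3), for each $\theta\in\mathcal C$ there is a randomized strategy with $\mathbb E\|M_t-\theta\|_1\le3kw_t$ for all $t$.

*Proof outline:* Subsystems in overfull states leave with a probability that makes the next mean equal to $\theta$. The full proof is in Appendix C. ∎

Call a model *Lipschitz* if its costs depend only on $m$, and its costs and transition probabilities change by at most $C\|m-m'\|_1/n$ between $m$ and $m'$.

**Lemma 5.** Let $n\ge n_0$ and $T\ge2\log_2n$. There is a family of Lipschitz models with noise level $\delta$ and $3^d$ actions that satisfies the hypotheses of Lemma 3, for both classes of laws, with $L\ge c(n/\sqrt{1+n\delta})^d$.

*Proof outline:* The controllers approach a target by steps of halving size. A small bump in the dynamics at one hidden target is then doubled repeatedly until it affects the cost. The full proof is in Appendix D. ∎

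**Theorem 2.** Problem 1 with $\epsilon=1/8$ requires at least $c\Lambda$ expected queries in each of the following cases.

(a) The laws are randomized and $T\ge1$. The dynamics may be fixed to the uncoupled dynamics (3).

(b) The laws are pure or randomized, $n\ge n_0$ and $T\ge2\log_2n$. The models may be restricted to Lipschitz models with $3^d$ actions.

*Proof:* For (a), let all costs before time $T$ be zero. The base model has $\ell_T=1$. The model indexed by $\theta$ has $\ell_T=\mathbb 1(\|M_T-\theta\|_1>12kw_T)$, so $J^*\le1/4$ by Lemma 4 and Markov's inequality. Choose at least $c\Lambda$ targets at pairwise distance greater than $24kw_T$, and apply Lemma 3.

Part (b) follows from Lemmas 3 and 5, because $w_T\ge\sqrt{1+n\delta}$. ∎

An *online planner* observes $M_{1:t}$, makes queries, and selects $\gamma_t$. The controllers can each run it with a shared random seed.

**Corollary 1.** For either class of laws, some online planner attains expected cost at most $J^*+\epsilon$ with $\tilde O(\Lambda)$ expected queries in total. In both cases of Theorem 2, a planner that attains $J^*+1/16$ on every model needs at least $c\Lambda-T$ expected queries on some model.

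*Proof:* At each time $t$, run (2) over the remaining horizon from the initial set $\{M_t\}$, and use a minimizing prescription. By Lemma 2,

$$\mathbb E[Q_t(M_t,\gamma_t)-V_t(M_t)]\le6T^2\eta+T\eta.$$

The sum of these terms over $t$ is the excess cost, so $\eta=\epsilon/(7T^3)$ suffices.

Conversely, one run of a planner can be simulated with $T$ additional queries. In the families above the total cost lies in $[0,1]$. Averaging a constant number of runs therefore solves Problem 1 on these families with $\epsilon=1/8$, and Lemma 3 applies. ∎

**Remark 1.** For $\delta=0$, Theorem 2(b) gives $\Omega(n^{k-1})$. Thus the exponent in [1] is optimal even for approximate solutions of Lipschitz models with pure laws.

**Remark 2.** A horizon condition is needed for pure laws. With a bounded action set and fixed $\epsilon$, sparse sampling [11] uses $(CT)^{O(T)}$ queries. This is $n^{o(1)}$ when $T=o(\log n/\log\log n)$.

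Theorem 1 counts only queries. For pure laws we can also bound the computation.

**Theorem 3.** Count an arithmetic operation, a binomial draw, or the reading of one value of $p_t$ or $\hat\ell_t$ as one step. For pure laws, Problem 1 can be solved in $\tilde O\big(|\mathcal U|^{k+1}(n/\sqrt{1+n\delta})^d\big)$ steps.

*Proof outline:* We round the count vector before adding the part contributed by the noise. The full proof is in Appendix E. ∎

## III. Partially Observed Mean-Field Sharing

In [1, Section III], the controllers see a common signal $Y_t$ about $M_t$, and choose pure prescriptions from $Y_{1:t}$. We consider the special case in which $Y_t\in\{0,1\}$ is a known function of $(t,M_t)$. Queries are as before, and $J^*$ now refers to this information structure.

Reading the whole model takes $T|\mathcal M|$ queries. We show that little can be saved, even at noise level $1/(8k)$. In this section $n$ is large, and $o(1)$ terms are uniform over strategies and over the models constructed.

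Put $j=\lceil d\log_2n\rceil$, $r=200j$ and $D=10j$.

**Lemma 6.** There are vectors $v_1,\dots,v_r\in\mathbb F_2^D$, any $j$ of which are linearly independent. Moreover, some $b^*\in\mathbb F_2^r$ has Hamming distance greater than $r/3$ from the code

$$\mathcal W=\{(\langle v_i,\alpha\rangle)_{i\le r}:\alpha\in\mathbb F_2^D\}.$$

*Proof:* For independent uniform $v_i$, the expected number of nonempty sets of at most $j$ indices whose vectors sum to zero is at most $(200e)^j2^{-10j}<1$. By Hoeffding's inequality, the balls of radius $r/3$ around $\mathcal W$ cover at most a fraction $2^De^{-r/18}<1$ of $\mathbb F_2^r$. ∎

*Storing a symbol.* Choose targets $\theta^1,\dots,\theta^S\in\mathcal C$ at pairwise distance greater than $2\sqrt{n\log n}$, with

$$c(n/\log n)^{d/2}\le S\le(n/\log n)^{d/2}.$$

The system *writes* the symbol $a$ by letting every subsystem draw its next state from $\theta^a/n$. It *reads* from $m$ the index of the nearest target. By Hoeffding's inequality, except with probability $2k/n^2$, the symbol read is the one written and all $k$ states are occupied. Every transition below is of this form, so the models have noise level $1/(8k)$.

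Let $L$ and $H$ be the largest powers of two with $L\le S$ and $2Hr\le S$. Depending on the time, a symbol encodes a prefix of an *address* $a\in\{1,\dots,L\}$, or a triple $(g,i,b)$ with $g\le H$, $i\le r$ and $b\in\mathbb F_2$. Unused symbols are interpreted as the first symbol.

By Lemma 1 with $\delta=1/(8k)$, the law of the count vector after writing $a$ has atoms of mass at most $Cn^{-d/2}$. For each address $a$, we can therefore fix a partition of $\mathcal M$ into $Hr$ *blocks*, each of mass $1/(Hr)\pm Cn^{-d/2}$ under this law. Since $Hr=o(n^{d/2})$, the block reached is within $o(1)$ of uniform in total variation.

*The models.* For each address $a$, the hidden data are a bijection $\lambda_a$ from its blocks to the pairs $(g,i)$, and words $b^{a,1},\dots,b^{a,H}\in\mathbb F_2^r$. Let $\mathcal U=\{0,1\}$ and $P_X=\theta^1/n$. When all controllers take the same action, the system runs as follows.

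1. The controllers enter an address $a$, one bit per step.
2. The system reads $a$ from $m$, finds the block of $m$ in the partition for $a$, and applies $\lambda_a$ to obtain $(g,i)$. It writes $(g,i,b^{a,g}_i)$.
3. The system rewrites this symbol for $\log_2H$ steps and displays the bits of $g$ through $Y_t$. At all other times, $Y_t=0$.
4. The controllers enter $\alpha\in\mathbb F_2^D$, one bit per step. At the $l$th step, the system adds $(v_i)_l\alpha_l$ to the third component.
5. The third component is charged as a cost of $0$ or $1$.

If the actions differ, each subsystem moves as though its own action were the common one, and the cost at that step is $1$. All other costs are zero. The construction takes at most $C\log n$ steps, and any remaining steps write the first symbol.

**Lemma 7.** If every $b^{a,g}$ lies in $b^*+\mathcal W$, then $J^*\ge1/3-o(1)$. If for some $a$ all the words $b^{a,g}$ lie in $\mathcal W$, then $J^*=o(1)$.

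*Proof:* Modify a given strategy so that every controller takes the action prescribed for state 1. The two runs agree up to the first non-constant prescription. At that time the original strategy pays $1$, unless some state is empty, whereas the modified strategy pays at most $1$ in total. The modification thus adds at most $2kT'/n^2=o(1)$ to the cost, where $T'\le C\log n$ is the length of the five phases.

A strategy with constant prescriptions enters a fixed address $a$, and later a vector $\alpha(g)$ that depends only on $g$. Its cost is

$$\frac1{Hr}\sum_{g,i}\mathbb 1\big(b^{a,g}_i\ne\langle v_i,\alpha(g)\rangle\big)+o(1).$$

Both claims now follow from Lemma 6. ∎

**Theorem 4.** Let $n\ge n_0$, $T\ge C\log n$ and $0\le\delta\le1/(8k)$. Under partially observed mean-field sharing with pure laws, two actions and binary observations, Problem 1 with $\epsilon=1/8$ requires at least $c(n/\log n)^{k-1}$ expected queries.

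*Proof:* Under the distribution $\mathcal D_0$, draw all bijections uniformly and all words uniformly from $b^*+\mathcal W$, independently. The distribution $\mathcal D_a$ is the same, except that the words at address $a$ are drawn from $\mathcal W$. By Lemma 7, a correct algorithm outputs more than $1/6$ with probability at least $3/4$ under $\mathcal D_0$, and at most $1/4$ under $\mathcal D_a$.

Only queries in phase 2 involve hidden data. Each belongs to one address, and reveals the label $(g,i)$ of one block and the corresponding bit.

Fix $a$, and assign labels to its blocks as they are first queried. Whichever blocks the algorithm selects, the labels may be taken from a uniformly random ordering drawn in advance. Let $N=\lfloor Hr/1200\rfloor$. The probability that some $g$ occurs at least $j$ times among the first $N$ labels is at most

$$H\binom rj\Big(\frac N{Hr}\Big)^j\le H\Big(\frac{200e}{1200}\Big)^j\le H2^{-j}=o(1).$$

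Outside this event, the corresponding bits are independent and uniform under both $\mathcal D_0$ and $\mathcal D_a$, by the linear independence in Lemma 6. The two runs can then be coupled to agree until more than $N$ blocks at address $a$ have been queried.

Hence, under $\mathcal D_0$, more than $N$ queries belong to $a$ with probability at least $1/2-o(1)$. Summing over the addresses gives at least $LN/3\ge cS^2\ge c(n/\log n)^d$ expected queries. ∎

## IV. An Example

The dynamics (3) are the forcing actions of the smart-grid example in [1], with uniform natural dynamics. Take $k=3$, randomized laws, arbitrary costs in $[0,1]$ and $\epsilon=1/8$. Theorems 1 and 2(a) give the following numbers of queries, up to factors polynomial in $T$ and $\log n$. The program (1) uses order $n^2$ queries per stage in every case.

| Horizon | $\delta=0$ | constant $\delta>0$ |
|---|---|---|
| $T=2$ | $n$ | $n$ |
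| $T=3$ | $n^{3/2}$ | $n$ |
| $T=4$ | $n^{7/4}$ | $n$ |
| $T\ge1+\log_2\log_2n$ | $n^2$ | $n$ |

The saving for $\delta=0$ reflects a limitation of identical laws. Fix any dynamics, and call $m$ *reachable* if some strategy gives $\mathbb P(M_T=m)\ge3/4$. The terminal costs $\mathbb 1(M_T\ne m)$ for reachable $m$, with base cost $1$, satisfy Lemma 3. By Theorem 1, only $\tilde O(\Lambda)$ count vectors are reachable.

This is a vanishing fraction of $\mathcal M$ whenever $T\le(1-\beta)\log_2\log n$ for a fixed $\beta>0$. Under (3) with $\delta=0$, non-identical laws reach every count vector in one step.

## V. Conclusion

We determined the exponent of $n$ in the query complexity of mean-field sharing, for randomized laws at every horizon and for pure laws when $T\ge2\log_2n$. The bounds are worst-case bounds for fixed $k$, and they match up to factors polynomial in $T$ and $\log n$. Under partial observation, the full exponent $k-1$ is needed at a logarithmic horizon even with noise.

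Two questions remain. We have not found the exponent for pure laws at horizons between those of Remark 2 and Theorem 2(b). Also, the models in Theorems 2(b) and 4 vary with time, so they do not settle the stationary problem with a fixed discount factor.

## Appendix A: Proof of Lemma 1

Let $\pi_\mu(j)=e^{-\mu}\mu^j/j!$. This is maximized over $\mu$ at $\mu=j$, and over $j$ at $j=\lfloor\mu\rfloor$. Stirling's formula therefore gives

$$\pi_j(j)\ge c(1+j)^{-1/2},\qquad \pi_\mu(j)\le C(1+\mu+j)^{-1/2}.\tag{4}$$

Fix $m$ and $R$. For each $x$, choose $\sigma(x)$ with $R_{x\sigma(x)}\ge1/k$. The numbers of subsystems moving from $x$ to the various states are multinomial. By (4), a possible outcome $(f_y)_y$ has probability

$$\frac{\prod_y\pi_{m_xR_{xy}}(f_y)}{\pi_{m_x}(m_x)}\le C\prod_{y\ne\sigma(x)}\pi_{m_xR_{xy}}(f_y).$$

For each pair $e=(x,y)$ with $y\ne\sigma(x)$, put $\mu_e=m_xR_{xy}$ and $v_e=\mathbf e_y-\mathbf e_{\sigma(x)}$. Let the $F_e$ be independent Poisson variables with means $\mu_e$, and let $b=\sum_xm_x\mathbf e_{\sigma(x)}$. The omitted entry $f_{\sigma(x)}$ is determined by the others, so

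$$K(m'\mid m,R)\le C\,\mathbb P\Big(b+\sum_eF_ev_e=m'\Big).\tag{5}$$

Regard $e=(x,y)$ as an edge of weight $\mu_e$ joining $\sigma(x)$ and $y$. For each fixed $x$ these edges form a spanning star, so the multigraph is connected. Let $\mathcal T$ be a spanning tree of maximum weight.

There is a unique expansion $m'-b=\sum_{e\in\mathcal T}\xi_ev_e$. Up to sign, $\xi_e$ is the sum of the coordinates of $m'-b$ over one component of $\mathcal T-e$. It is thus an integer with $|\xi_e|\le n$.

For $f\notin\mathcal T$, the vector $v_f$ is a signed sum of the $v_e$ along the tree path joining the ends of $f$. Each edge on this path has $\mu_e\ge\mu_f$, since $\mathcal T$ has maximum weight. Condition on $(F_f)_{f\notin\mathcal T}$, and put

$$W=\sum_{f\notin\mathcal T}\frac{F_f}{1+\mu_f}.$$

The event in (5) now says that $F_e=j_e$ for all $e\in\mathcal T$, where the $j_e$ are integers with $|j_e-\xi_e|\le(1+\mu_e)W$. It is impossible if some $j_e<0$. Otherwise,

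$$1+\mu_e+|\xi_e|\le(1+\mu_e+j_e)(1+W).$$

Poisson moments satisfy $\mathbb E[F_f^d]\le C(1+\mu_f)^d$, so $\mathbb E[(1+W)^{d/2}]\le C$. Applying (4) to the $d$ tree edges and taking expectations gives

$$K(m'\mid m,R)\le C\prod_{e\in\mathcal T}(1+\mu_e+|\xi_e|)^{-1/2}.\tag{6}$$

For fixed $m$, the map $m'\mapsto\xi$ is injective and depends on $R$ only through $(\sigma,\mathcal T)$. There are at most $C$ such pairs. Drop $\mu_e$ from (6), square, and sum over these pairs and over $m'$. This yields

$$\sum_{m'}\bar K(m'\mid m)^2\le C\Big(\sum_{|j|\le n}\frac1{1+|j|}\Big)^d\le C(\log n)^d.$$

Finally, some $x$ has $m_x\ge n/k$, and all edges of its star have weight at least $n\delta/k$. For each $e\in\mathcal T$, one of these edges joins the two components of $\mathcal T-e$. Maximality gives $\mu_e\ge n\delta/k$, and (6) proves the second bound. ∎

## Appendix B: Proof of Lemma 2

(i) By the Cauchy–Schwarz inequality and Lemma 1,

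$$\sum_{m'}\max_{m\in G_t}\bar K(m'\mid m)\le\Big(|\mathcal M|\sum_{m\in G_t}\sum_{m'}\bar K(m'\mid m)^2\Big)^{1/2}\le C\big(n^d|G_t|(\log n)^d\big)^{1/2}.$$

Let $a_t=\max\{1,\mathbb E|G_t|\}$ and $B=CA(\log n)^{d/2}$. Jensen's inequality gives $a_{t+1}\le B\sqrt{n^da_t}$. Since $a_1\le B^2$, induction gives

$$a_t\le B^2n^{d(1-2^{1-t})}.$$

The second bound of Lemma 1 gives $a_t\le CAn^d(1+n\delta)^{-d/2}$. These two bounds prove (i).

(ii) Condition on $G_1,\dots,G_t$. Fix $m\in G_t$, $R\in\mathcal R$ and $f:\mathcal M\to[0,1]$. The sum

$$\sum_{m'\in G_{t+1}}\frac{K(m'\mid m,R)}{q_{t+1}(m')}f(m')\tag{7}$$

has mean $\sum_{m'}K(m'\mid m,R)f(m')$. Terms with $q_{t+1}(m')=1$ are deterministic. The others are independent, lie in $[0,1/A]$, and have total variance at most $1/A$. By Bernstein's inequality, (7) differs from its mean by more than $\eta/2$ with probability at most $2e^{-A\eta^2/10}$.

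Changing each row of $R$ by at most $\tau$ in $\ell_1$ changes $K(\cdot\mid m,R)$ by at most $n\tau$ in $\ell_1$. Since $q_{t+1}\ge1/|\mathcal M|$, both (7) and its mean then change by at most $n|\mathcal M|\tau$. For $\tau=\eta/(4n|\mathcal M|)$, the set $\mathcal R$ has a $\tau$-net with at most $(n/\eta)^C$ elements.

Take a union bound over $t$, $m$, the net, and the two non-random functions $f=1$ and $f=V_{t+1}/T$. By the choice of $A$, with probability at least $1-\eta$ all these sums are within $\eta$ of their means, for every $R\in\mathcal R$.

On this event, let $e_t$ be the largest value of $|\hat Q_t-Q_t|$ over $G_t$ and all $\gamma$, with $e_{T+1}=0$. The weights in (2) sum to at most $1+\eta$, so $e_t\le T\eta+(1+\eta)e_{t+1}$. Since $\eta\le1/T$, we obtain $e_t\le3T^2\eta$. ∎

## Appendix C: Proof of Lemma 4

Put $\rho=k\delta$ and $a_x=(\theta_x-n\delta)/(1-\rho)$. Then $a\ge0$, $\sum_xa_x=n$ and $\|a-\theta\|_1\le4n\rho$.

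Given $M_t=m$, a controller in state $x$ chooses $u=x$ with probability $\min\{1,a_x/m_x\}$. Otherwise it chooses $u=y$ with probability proportional to $(a_y-m_y)^+$. The expected action counts equal $a$, so $\mathbb E[M_{t+1}\mid M_t]=\theta$.

The expected number of subsystems that change state is at most $\frac12\|m-a\|_1+n\rho$. Each subsystem contributes at most twice its probability of changing state to the total variance. Hence

$$\mathbb E\big[\|M_{t+1}-\theta\|_2^2\mid M_t=m\big]\le\|m-\theta\|_1+6kn\delta.$$

Thus $D_t=\mathbb E\|M_t-\theta\|_1$ satisfies $D_{t+1}^2\le k(D_t+6kn\delta)$, and $D_1\le2n\le3kw_1$. Both $w_t$ and $n\delta$ are at most $w_{t+1}^2$. Therefore $D_t\le3kw_t$ implies $D_{t+1}^2\le9k^2w_{t+1}^2$. ∎

## Appendix D: Proof of Lemma 5

Let $w=\sqrt{1+n\delta}$ and $h_t=2^{1-t}n/(8k^2)$. For a large constant $C_0$, let $s$ be the last index with $h_s\ge C_0w$. It exists for $n\ge n_0$, and it satisfies $h_s<2C_0w$ and $s\le\log_2n$. Summing geometric series gives

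$$\sum_{t\le s}\frac{w^2+h_t}{h_t^2}\le\frac4{C_0}.\tag{8}$$

Let $P_X$ be uniform, let $\mathcal U=\{-1,0,1\}^d$, and put $v(u)=(u_1,\dots,u_d,-\sum_lu_l)$.

*Steering.* For $t<s$, put $\rho_t=4k\delta+4k^2h_t/n\le1$. A subsystem with action $u$ keeps its state with probability $1-\rho_t$. Otherwise it draws a state from

$$\Pi\Big(\frac mn+\frac{h_tv(u)}{n\rho_t}\Big),$$

where $\Pi$ is the Euclidean projection onto the distributions with all entries at least $1/(4k)$. These transitions are Lipschitz, and their probabilities are at least $\rho_t/(4k)\ge\delta$.

Fix $\theta\in\mathcal C$. Let all controllers choose the same $u$, minimizing $\|M_t+h_tv(u)-\theta\|$. This is a pure strategy. We track the condition

$$\|M_t-\theta\|\le\tfrac32h_t.\tag{9}$$

By Chebyshev's inequality, (9) fails at $t=1$ with probability at most $C/h_1$.

Suppose (9) holds at some $t<s$. Every coordinate of $M_t/n$ is then at least $1/(2k)$, and every coordinate of the perturbation has magnitude at most $1/(4k)$. So $\Pi$ has no effect. The conditional mean of $M_{t+1}$ is $M_t+h_tv(u)$, which is within $h_t/2$ of $\theta$. The total conditional variance is at most $2n\rho_t\le C(w^2+h_t)$.

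A deviation from the mean of at most $h_t/4$ preserves (9). By Chebyshev's inequality and (8), condition (9) holds at time $s$ with probability at least $1-C/C_0$.

*Amplification.* Put $r_j=h_{s-j}$ for $0\le j<s$. In the model indexed by $\theta$, define

$$\phi_0(m)=\Big[2-\frac{\|m-\theta\|}{2h_s}\Big]_0^1.$$

In the base model, set $\phi_0=0$. In all models, define

$$\phi_{j+1}(m)=\Big[\frac{m_1-n\delta-r_j}{r_j}\Big]_0^1.$$

At time $s+j$, every subsystem, whatever its state and action, moves to state 1 with probability $\delta+3r_j\phi_j(m)/n$. It moves to each of $2,\dots,k-1$ with probability $\delta$, and to $k$ otherwise. The only cost is $1-\phi_s(M_{2s})$, charged at time $2s\le T$. Later transitions are uniform.

These data have noise level $\delta$. They are Lipschitz because $r_0=h_s$, $r_j=2r_{j-1}$ and $r_{s-1}=n/(8k^2)$.

Suppose $\phi_j(M_{s+j})\in\{0,1\}$. The next count in state 1 has mean $n\delta+3r_j\phi_j(M_{s+j})$ and variance at most $n\delta+3r_j$. If it is within $r_j$ of its mean, then $\phi_{j+1}(M_{s+j+1})=\phi_j(M_{s+j})$. By Chebyshev's inequality and (8), an initial value $0$ or $1$ is preserved to the end with probability at least $1-C/C_0$.

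Condition (9) at time $s$ gives $\phi_0(M_s)=1$ in model $\theta$. For $C_0$ large, that model therefore has $J^*\le1/4$, while every strategy costs at least $7/8$ in the base model.

The two models differ only at queries $(s,m)$ with $\|m-\theta\|<4h_s$. Choosing at least $c(n/w)^d$ targets at pairwise distance greater than $8h_s$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

Put $\eta=\epsilon/(C_1T^2)$ for a large constant $C_1$, and let $s=\lfloor nk\delta/2\rfloor$ and $h=\lfloor\eta\sqrt s\rfloor$. If $h=0$, then $1+n\delta\le C\eta^{-2}$. In that case use $s=0$ and $h=1$ instead, so that the modification below changes nothing.

Generate a transition by marking each subsystem independently with probability $k\delta$. Marked subsystems move to uniform states, and the others follow $(p_t-\delta)/(1-k\delta)$. By Chebyshev's inequality, at least $s$ are marked, except with probability $C\eta$.

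When this happens, $M_{t+1}=B+\Xi$, where $\Xi$ counts the new states of the first $s$ marked subsystems and $B$ counts the rest. The vector $\Xi$ is multinomial with $s$ trials and uniform probabilities, and is independent of $B$. On the exceptional event, take $B=(n-s)\mathbf e_k$ and draw $\Xi$ afresh.

Obtain $B^\circ$ by rounding the first $d$ coordinates of $B$ down to multiples of $h$ and adding the remainders to the last. It takes at most $C\eta^{-d}(n/\sqrt{1+n\delta})^d$ values.

For $s>0$, consider shifting $\Xi$ by $\mathbf e_x-\mathbf e_k$. Given the other coordinates, $\Xi_x$ is binomial with $N=\Xi_x+\Xi_k$ trials and parameter $1/2$. By unimodality, the shift changes this law in total variation by its largest atom, which is at most $C(N+1)^{-1/2}$. Since $\mathbb E[1/(N+1)]\le k/(2s)$, the unconditional change is at most $C/\sqrt s$.

Rounding consists of at most $dh$ such shifts. Replacing $M_{t+1}$ by $B^\circ+\Xi$ therefore changes each transition law in (1) by at most $C\eta$ in total variation, and each value by at most $CT^2\eta$. The modified program is

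$$W_t(b)=\mathbb E[\tilde V_t(b+\Xi)],\qquad \tilde V_t(m)=\min_\gamma\big\{\hat\ell_t(m,\gamma)+\mathbb E[W_{t+1}(B^\circ)\mid m,\gamma]\big\},$$

with $W_{T+1}=0$.

Store only the tables $W_t$. Replace every expectation, including the final one over $M_1$, by an average of $\lceil C\eta^{-2}\log(n|\mathcal U|/\eta)\rceil$ fresh samples. By Hoeffding's inequality and a union bound, with probability at least $3/4$ every such average of the exact functions $W_t$ and $\tilde V_t$ is within $T\eta$ of its mean. The errors then add up to at most $CT^2\eta\le\epsilon$.

Each sample takes at most $C$ steps, and each minimum is over $|\mathcal U|^k$ prescriptions. This gives the stated running time. ∎
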